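# A short proof of the small-initialization guarantee for noisy low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) showed that factorized gradient descent (FGD), started from a small random point, recovers a tensor of tubal-rank $r$ from noisy linear measurements with error $O(\sqrt r\,\kappa^2\|\mathcal E\|)$, however much the tubal-rank is overestimated. Here $\kappa$ is a condition number and $\mathcal E$ is the back-projected noise. Their proof, like its matrix predecessors, follows a signal subspace that moves at every iteration. We give a short, self-contained proof that avoids this. In each Fourier slice we consider the Hermitian matrix $U_t^{\mathsf H}JU_t$, where $J$ is the fixed reflection in the column space of the target. One eigenvalue inequality for this matrix shows both that the signal grows and that the surplus directions stay small. An elementary descent estimate finishes the proof. The argument also weakens the assumptions on the measurements, the step size and the noise, and lowers the error to $O(\sqrt r\,\kappa\|\mathcal E\|)$.

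## 1 Introduction

Images, videos and other multi-way arrays are often modelled as tensors of low tubal-rank. The basic recovery problem asks for such a tensor $\mathcal X_\star\in\mathbb R^{n\times n\times k}$ given noisy measurements $y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i$, $1\le i\le m$, abbreviated $\boldsymbol y=\mathfrak M(\mathcal X_\star)+\boldsymbol s$. In the positive semi-definite model, $\mathcal X_\star=\mathcal X*\mathcal X^\top$ with $\mathcal X\in\mathbb R^{n\times r\times k}$. One picks an upper estimate $R\ge r$ and runs FGD on

$$\min_{\mathcal U\in\mathbb R^{n\times R\times k}}\ \frac1{4m}\big\|\boldsymbol y-\mathfrak M(\mathcal U*\mathcal U^\top)\big\|^2 .$$

The main theorem of Liu et al. (2026, Theorem 2) says that, from a small random start, FGD reaches an error that depends on $r$ and not on $R$. Its proof splits each iterate into a signal term and an over-parameterization term, using a new t-SVD at every step. It then propagates coupled bounds on these two terms and on a principal angle. Most of the one-step estimates are imported from the appendices of Karnik et al. (2024). We ask: ***can the theorem be proved from first principles, without following a moving decomposition?***

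It can. ***It is enough to follow the eigenvalues of one Hermitian matrix: the Gram matrix of the part of the iterate inside the target's column space, minus the Gram matrix of the part outside.*** Our contributions are the following.

**One inequality for the global dynamics.** Inequality (4) below holds for every eigenvalue of this signed Gram matrix. For the smallest eigenvalue it controls over-parameterization. For the $r$-th largest it gives signal growth and alignment together.

**A self-contained proof.** Beyond linear algebra and elementary probability, we use only the t-SVD and the standard tail bound for the norm of a Gaussian matrix. No lemma about gradient descent and no subspace perturbation theorem is imported.

**A stronger statement.** We cover the three rank regimes of Liu et al., with their initialization scales and success probability. Three assumptions are relaxed by a factor $\kappa^2$, and the error improves by a factor $\kappa$. The printed stopping time for $R=r$ needs a correction, explained in Remark 2.

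### 1.1 Related works

**Table 1:** Analyses of FGD from small initialization under restricted isometry.

| analysis | model | noise | tracked before local convergence, besides the norm |
|---|---|---|---|
| Stöger & Soltanolkotabi (2021) | matrix | no | signal, surplus and angle of a moving splitting |
| Ding et al. (2022) | matrix | yes | the same |
| Wind (2023) | asymmetric matrix | yes | the same, and terms caused by asymmetry |
| Karnik et al. (2024) | tensor | no | signal, surplus and angle of a moving splitting |
| Liu et al. (2026) | tensor | yes | the same |
| this paper | tensor | yes | eigenvalues of $U_t^{\mathsf H}JU_t$, with $J$ fixed |

**Small initialization in low-rank recovery.** The trajectory analysis goes back to Li et al. (2018) and Stöger & Soltanolkotabi (2021). We keep two ideas from these works: turning restricted isometry into a spectral-norm estimate, and comparing the first iterations with a power method. Wind (2023) streamlines the analysis by treating measurement and discretization errors as one perturbation, as we also do. His proof retains the moving splitting, and it assumes bounded initial misalignment, which essentially requires $R\gtrsim n$. Ma et al. (2025) give a concise analysis of a different algorithm, which adds random perturbations. When the whole matrix is observed, Jiang et al. (2022) track signal and error blocks separately, and Mohammadi et al. (2024) study gradient flow through a Schur complement.

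**Indefinite quadratic forms.** Controlling a product of matrices by an indefinite form that each factor expands is classical in hyperbolic dynamics. See Wojtkowski (2001), who builds on work of Potapov and Lewowicz. Our Lemma 1(a) is an inequality of that type. The new step is Lemma 1(b), which carries it through the cubic term of FGD. A difference of Gram matrices also occurs as the imbalance of the two factors in asymmetric problems (Du et al., 2018; Wind, 2023). There it is kept small, whereas ours measures progress. Our last step is a gradient-dominance argument of a familiar kind (compare Zhang et al., 2021).

## 2 Preliminaries

Calligraphic letters denote real tensors with $k$ frontal slices. The discrete Fourier transform along the third mode turns $\mathcal Y$ into matrices $\overline Y^{(1)},\dots,\overline Y^{(k)}$, its *Fourier slices*. The slices with $j=1$ and, for even $k$, $j=k/2+1$ are real; we call them the *real slices*. The others come in conjugate pairs.

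The t-product $*$ multiplies Fourier slices, and $\mathcal Y^\top$ has the conjugate-transposed slices $(\overline Y^{(j)})^{\mathsf H}$. The tubal-rank is the largest rank of a Fourier slice, and

$$\|\mathcal Y\|=\max_j\|\overline Y^{(j)}\|,\qquad \|\mathcal Y\|_F^2=\frac1k\sum_j\|\overline Y^{(j)}\|_F^2 .$$

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, with $\sigma_i=0$ beyond the size of the matrix.

The t-SVD (Kilmer & Martin, 2011) writes $\mathcal Y=\sum_i\mathcal Y_{[i]}$, where the $j$-th Fourier slice of $\mathcal Y_{[i]}$ is the $i$-th term of an SVD of $\overline Y^{(j)}$. The $\mathcal Y_{[i]}$ are real, pairwise orthogonal and of tubal-rank at most one. They satisfy

$$\|\mathcal Y_{[i]}\|_F\le\max_j\sigma_i(\overline Y^{(j)})\le\sqrt k\,\|\mathcal Y_{[i]}\|_F .$$

We say that $\mathcal X_\star=\mathcal X*\mathcal X^\top$ has *full tubal-rank* $r$ if every Fourier slice of $\mathcal X$ has rank $r$. We then write

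$$\sigma_{\min}=\min_j\sigma_r(\overline X^{(j)}),\qquad \kappa=\|\mathcal X\|/\sigma_{\min},\qquad d=\min\{R,n\}.$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3 Main results

### 3.1 Factorized gradient descent and t-RIP

**Definition 1.** The map $\mathfrak M$ has the $(q,\delta)$ t-RIP if $\big|\frac1m\|\mathfrak M(\mathcal Y)\|^2-\|\mathcal Y\|_F^2\big|\le\delta\|\mathcal Y\|_F^2$ whenever $\mathcal Y$ has tubal-rank at most $q$.

The map $\mathfrak M$ and the noise $\boldsymbol s$ are fixed, and $\mathfrak M^*(\boldsymbol z)=\sum_i z_i\mathcal A_i$. FGD draws $\mathcal U_0$ with i.i.d. centred Gaussian entries of variance $\alpha^2/R$ and iterates

$$\mathcal U_{t+1}=\mathcal U_t+\frac\eta m\,\mathfrak M^*\big(\boldsymbol y-\mathfrak M(\mathcal U_t*\mathcal U_t^\top)\big)*\mathcal U_t .$$

Put $\mathcal E=\frac1m\mathfrak M^*(\boldsymbol s)$, $\mathfrak R=\frac1m\mathfrak M^*\mathfrak M-\mathrm{Id}$, $\mathcal P_t=\mathcal U_t*\mathcal U_t^\top$ and $\mathcal D_t=\mathcal X_\star-\mathcal P_t$. The update becomes

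$$\mathcal U_{t+1}=\mathcal U_t+\eta(\mathcal D_t+\mathcal N_t)*\mathcal U_t,\qquad \mathcal N_t=\mathfrak R(\mathcal D_t)+\mathcal E. \tag{1}$$

We do not assume that the $\mathcal A_i$ are symmetric, so $\mathcal N_t$ need not be.

### 3.2 Theoretical guarantees

Fix $c=10^{-5}$ and any $\epsilon\in(0,1)$. Define

$$\beta=\frac{5\alpha}{\|\mathcal X\|}\sqrt{\frac{kn}d},\qquad \rho=\frac{5R}{\epsilon(R-r+1)}\sqrt{\frac nd},\qquad \tau=\frac{\ln(1/\beta)}{\eta\sigma_{\min}^2},\qquad t_1=\lceil3\tau\rceil .$$

The numbers $\beta$ and $\rho$ will bound the relative size and the misalignment of $\mathcal U_0$. Let $T=250\tau$ if $d>r$, and $T=\infty$ if $d=r$.

**Theorem 1.** *Suppose that*

1. *$\mathfrak M$ has the $(2r+1,\delta)$ t-RIP with $\delta\le c/(\sqrt{kr}\,\kappa^2)$;*
2. *$0<\eta\le c\kappa^{-2}\|\mathcal X\|^{-2}$;*
3. *$\|\mathcal E\|\le c\sigma_{\min}^2$;*
4. *$\mathcal X_\star$ has full tubal-rank $r\le R$;*
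5. *$0<\beta\le\rho^{-8\kappa^2}/(2d)$.*

*Then, with probability at least $1-ke^{-R/2}-k(100\epsilon)^{R-r+1}$, all iterates with $t_1\le t\le T$ satisfy*

$$\|\mathcal U_t*\mathcal U_t^\top-\mathcal X_\star\|_F\le24\sqrt r\,\kappa\|\mathcal E\|+\Big(2(d-r)\beta^{7/4}+4\sqrt r\,e^{-\eta\sigma_{\min}^2(t-t_1)/60}\Big)\|\mathcal X\|^2. \tag{2}$$

The theorem of Liu et al. follows by substituting their initialization scales. To state it, let $\tilde c_3=\epsilon/4$ and

$$\Gamma=\frac{2\kappa^2}{\tilde c_3}\begin{cases}\sqrt{rn},&R<3r,\\ \sqrt{n/d},&R\ge3r,\end{cases}\qquad a=\min\left\{\frac{\sigma_{\min}}{d\kappa^2},\ \frac{\kappa^{35/21}\|\mathcal E\|^{16/21}}{(d-r)^{4/7}\|\mathcal X\|^{11/21}}\right\}.$$

The second entry of the minimum is dropped when $R=r$.

**Corollary 1 (Theorem 2 of Liu et al., 2026).** *Under assumptions 1–4, and with the probability in Theorem 1, the bound*

$$\|\mathcal U_{\hat t}*\mathcal U_{\hat t}^\top-\mathcal X_\star\|_F\le30\sqrt r\,\kappa\|\mathcal E\| \tag{3}$$

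*holds in each of the following cases.*

*Case 1: $R=r$ and $0<\alpha\le\sqrt r\,a\,k^{-23/14}\Gamma^{-10\kappa^2}$. Here (2) holds for all $t\ge t_1$, and (3) holds for all*

$$\hat t\ge t_1+\frac{60}{\eta\sigma_{\min}^2}\ln\frac{\|\mathcal X\|^2}{\|\mathcal E\|},\qquad\text{where}\quad t_1\lesssim\frac{\ln\Lambda_1}{\eta\sigma_{\min}^2},\quad \Lambda_1=\frac{\kappa^2r^{3/2}\sqrt n\,\sigma_{\min}}{\sqrt k\,\alpha}.$$

*Case 2: $r<R<3r$ and $0<\alpha\le r\,a\,k^{-23/14}\Gamma^{-10\kappa^2}$. Here (3) holds for every $\hat t\in[124\tau,250\tau]$, and*

$$\hat t\asymp\frac{\ln\Lambda_2}{\eta\sigma_{\min}^2},\qquad \Lambda_2=\frac{\sqrt n\,r^{5/2}\kappa^2\|\mathcal X\|^2}{k^2(d-r)\alpha^2}.$$

*Case 3: $R\ge3r$ and $0<\alpha\le a\,k^{-23/14}\Gamma^{-10\kappa^2}$. Here (3) holds for every $\hat t\in[124\tau,250\tau]$, and*

$$\hat t\asymp\frac{\ln\Lambda_3}{\eta\sigma_{\min}^2},\qquad \Lambda_3=\frac{\sqrt n\,\kappa^2\|\mathcal X\|^2}{k^2(d-r)\,d\,\alpha^2}.$$

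As in the original, the formulas of Cases 2 and 3 presuppose $d>r$. Theorem 1 also covers $n=r<R$.

**Remark 1 (Comparison with Liu et al., 2026).** They assume $\delta\le c/(\sqrt{kr}\,\kappa^4)$, $\eta\le c\kappa^{-4}\|\mathcal X\|^{-2}$ and $\|\mathcal E\|\le c\kappa^{-2}\sigma_{\min}^2$. They obtain error $O(\sqrt r\,\kappa^2\|\mathcal E\|)$ with probability at least $1-ke^{-\tilde cR}-\max\{k(\tilde C\epsilon)^{R-r+1},k\epsilon^2\}$. Since $\kappa\ge1$, Corollary 1 contains this result, with $\tilde c=1/2$ and $\tilde C=100$.

**Remark 2 (Corrections to the printed statement).** The original prints $\|\mathcal X\|^2$ in the step-size condition and puts $\sigma_{\min}$ in the denominator of $\Lambda_1$. We use the scale-invariant forms that appear in its proof.

Its Case 1 also gives a stopping time with no dependence on $\|\mathcal E\|$, which cannot be right. Take $n=k=r=R=m=1$, $\mathcal A_1=\mathcal X=1$ and $\boldsymbol s=0$. Then $D_t=1-u_t^2$ obeys

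$$D_{t+1}=D_t\,(1-2\eta u_t^2-\eta^2u_t^2D_t).$$

If $0<u_0^2<1$, the error is positive at every finite time, although $\mathcal E=0$. What their proof establishes for $R=r$ is a bound with an extra geometrically decaying term, and (2) implies that bound.

### 3.3 Proof sketch

Fix a Fourier slice. Let $V$ be an orthonormal basis of the target's column space, and let $V_\perp$ be one of its orthogonal complement. Define

$$J=VV^{\mathsf H}-V_\perp V_\perp^{\mathsf H},\qquad G_t=U_t^{\mathsf H}JU_t .$$

Normalize $\|\mathcal X\|=1$, and put $\gamma=\kappa^{-2}$ and $\theta=\gamma/1000$. One step of FGD factors exactly as

$$U_{t+1}=M\,U_t\,(I-\eta U_t^{\mathsf H}U_t),$$

with $M$ close to $I+\eta X_\star$. The left factor expands the form $J$. The right factor acts on $G_t$ by congruence, which preserves the signs of eigenvalues. Together they give

$$\lambda_i(G_{t+1})\ge(1+\eta\mu)\min\Big\{\lambda_i(G_t),\ \frac{\mu-\theta}3\Big\}\qquad\text{for all } 1\le i\le R,\ \ \theta\le\mu\le\gamma. \tag{4}$$

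**I. The surplus stays small.** Take $i=R$ and $\mu=\theta$. The negative part of $G_t$ grows at most at the slow rate $\theta$, and it dominates $\sigma_{r+1}(U_t)^2$.

**II. The signal grows.** A comparison with the linearized iteration makes $\lambda_r(G_t)$ positive at an early time. From then on, (4) with $i=r$ and $\mu=\gamma$ drives it up to $\gamma/4$ and keeps it at least that large.

**III. The error contracts.** These two facts bound $\|D_t\|_F$ in terms of $\|D_tU_t\|_F$. The squared error therefore decreases geometrically to the noise level.

The full proof is in Appendix B.

## 4 Conclusion

The guarantee of Liu et al. (2026) follows from one eigenvalue inequality, a linearization at the start and a descent estimate at the end. The Fourier slices interact only through the size of the perturbation $\mathcal N_t$, so the tensor case needs almost no extra work. Taking $k=1$ gives a proof for noisy over-parameterized matrix sensing.

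## A Organization of Appendix

Appendix B states four lemmas, deduces Theorem 1 and Corollary 1, and then proves the lemmas. Appendix C proves two standard facts, one about the t-RIP and one about Gaussian matrices.

## B Proof of Theorem 1

Divide $\mathcal X$, $\mathcal U_t$ and $\alpha$ by $\|\mathcal X\|$, divide $\boldsymbol s$ by $\|\mathcal X\|^2$, and multiply $\eta$ by $\|\mathcal X\|^2$. This preserves the iteration and both statements, so we assume $\|\mathcal X\|=1$. Write

$$\gamma=\sigma_{\min}^2=\kappa^{-2},\quad \theta=\frac\gamma{1000},\quad g=1+1.1\eta,\quad \omega=(d-r)\beta^{7/4},\quad e_t=\|\mathcal D_t\|_F .$$

Assumptions 1–3 say that $\delta\sqrt{kr}$, $\eta$ and $\|\mathcal E\|$ are all at most $c\gamma$. Also $\rho\ge5$, and assumption 5 gives $\omega\le1$.

The matrices $U_t,P_t,D_t,N_t,X_\star$ are the $j$-th Fourier slices of the corresponding tensors. Statements about them are meant for every $j$. Let $V\in\mathbb C^{n\times r}$ be an orthonormal basis of the range of $X_\star$, and set $J=2VV^{\mathsf H}-I$ and $G_t=U_t^{\mathsf H}JU_t$. Then $\|J\|=1$ and

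$$JX_\star=X_\star J=X_\star,\qquad 2X_\star\succeq\mu(I+J)\quad\text{for }0\le\mu\le\gamma. \tag{5}$$

### B.1 Analysis of the three steps

The first lemma treats a single iteration. The other three are steps I–III of Section 3.3.

**Lemma 1 (One iteration).**

*(a) If $M=I+\eta B$ with $\|B-X_\star\|\le10c\gamma$, then $\|M\|\le g$ and*

$$M^{\mathsf H}JM\succeq(1+\eta\mu)J+\eta(\mu-\theta)I\qquad\text{for }\theta\le\mu\le\gamma .$$

*(b) If $\|U_t\|\le\sqrt2$ and $\|N_t\|\le7c\gamma$, then $\|U_{t+1}\|\le\min\{\sqrt2,\,g\|U_t\|\}$ and (4) holds.*

**Lemma 2 (The surplus stays small).** *If $\|\mathcal U_0\|\le\beta$, then for all $t\le T$,*

$$\|U_t\|\le\min\{\sqrt2,\,g^t\beta\},\qquad \sigma_{r+1}(U_t)^2\le\beta^{7/4},\qquad e_t\le4\sqrt r,$$

$$\|\mathcal N_t\|\le\|\mathcal E\|+\frac{c\gamma}{\sqrt r}(e_t+2\omega)\le7c\gamma. \tag{6}$$

*In particular, (4) holds for all $t\le T$.*

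**Lemma 3 (The signal grows).** *With the probability in Theorem 1, we have $\|\mathcal U_0\|\le\beta$ and $\lambda_r(G_t)\ge\gamma/4$ for all $t_1\le t\le T$.*

**Lemma 4 (The error contracts).** *On the event of Lemma 3, for $t_1\le t\le T$,*

$$e_{t+1}^2\le\Big(1-\frac{\eta\gamma}{30}\Big)e_t^2+\frac{\eta\gamma}{10}\,\omega^2+18\eta r\|\mathcal E\|^2 .$$

### B.2 Proof of Theorem 1

Iterate Lemma 4, starting from $e_{t_1}^2\le16r$. For $t_1\le t\le T$ this gives

$$e_t^2\le16r\,e^{-\eta\gamma(t-t_1)/30}+3\omega^2+540\,r\kappa^2\|\mathcal E\|^2 .$$

Taking square roots proves (2). ∎

### B.3 Proof of Corollary 1

**Initialization scale.** The ratio $R/(R-r+1)$ is always at most $r$, and it is at most $3/2$ when $R\ge3r$. Since $d\ge r$, it follows that $5\sqrt{n/d}\le\rho\le\Gamma$. In each case the prefactor in the bound on $\alpha$ (namely $\sqrt r$, $r$ or $1$) is at most $\Gamma/8$. Hence

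$$\beta\le\alpha\sqrt k\,\Gamma\le\frac a{8k}\,\Gamma^{2-10\kappa^2}\le\frac a{8k}\,\rho^{-8\kappa^2},\qquad a\le\frac1{d\kappa^3}. \tag{7}$$

So assumption 5 holds and Theorem 1 applies.

**Case 1.** Here $d=r$, and at the stated times the exponential in (2) is at most $\|\mathcal E\|$. This proves (3). The bound on $t_1$ follows from $\Lambda_1\ge1/(\sqrt k\,\alpha)\ge1/\beta$.

**Cases 2 and 3.** Use $\beta\le a$ and both entries of the minimum defining $a$:

$$\omega\le(d-r)\,a^{21/16}a^{7/16}\le(d-r)^{1/4}\kappa^{35/16}\|\mathcal E\|\,(d\kappa^3)^{-7/16}\le\kappa\|\mathcal E\| .$$

For $\hat t\ge124\tau$ we have $\hat t-t_1\ge120\tau$, so the exponential in (2) is at most $\beta^2\le\omega$. This proves (3).

It remains to compare the times. By (7) and $25n\le d\rho^2$, each of $kd$, $\kappa^2$ and $25n$ is at most $1/\beta$. Moreover,

$$\Lambda_3=\frac{25n^{3/2}\kappa^2}{k(d-r)d^2\beta^2},\qquad \Lambda_2=r^{5/2}d\,\Lambda_3 .$$

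Therefore $\beta^{-1/2}\le\Lambda_3\le\Lambda_2\le\beta^{-8}$, and $\ln\Lambda_2\asymp\ln\Lambda_3\asymp\ln(1/\beta)$. ∎

### B.4 Proof of Lemma 1

**(a)** We have $\|B\|\le1.1$, so $\|M\|\le g$. By the first part of (5) and $\eta\le c\gamma$,

$$M^{\mathsf H}JM=J+\eta(JB+B^{\mathsf H}J)+\eta^2B^{\mathsf H}JB\succeq J+2\eta X_\star-22c\gamma\eta\,I .$$

Now use $22c\gamma\le\theta$ and the second part of (5).

**(b)** Drop the index $t$. Put

$$S=U^{\mathsf H}U,\qquad C=I-\eta S,\qquad B=(X_\star+N)(I-\eta P)^{-1},\qquad M=I+\eta B .$$

Then $M(I-\eta P)=I+\eta(D+N)$ and $(I-\eta P)U=UC$. So (1) reads

$$U_{t+1}=MUC .$$

Part (a) applies to $M$, because $\|B-X_\star\|\le7c\gamma+(1+7c)\frac{2\eta}{1-2\eta}\le10c\gamma$.

The singular values of $UC$ are $\sigma(1-\eta\sigma^2)$, where $\sigma$ runs over those of $U$. This function increases on $[0,\sqrt2]$, so $\|UC\|\le\min\{\sqrt2(1-2\eta),\|U\|\}$. The norm bound follows, since $g(1-2\eta)\le1$.

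To prove (4), let $q=1+\eta\mu$, $\nu=\mu-\theta\ge0$ and $h=\min\{\lambda_i(G),\nu/3\}$. By part (a),

$$G_{t+1}\succeq C(qG+\eta\nu S)C=q\,C(G-hI)C+C(qhI+\eta\nu S)C .$$

The matrix $G-hI$ has at least $i$ nonnegative eigenvalues. Since $C$ is Hermitian and invertible, so does the first term on the right, by Sylvester's law of inertia.

The second term is a polynomial in $S$. If $x\in[0,2\eta]$ is an eigenvalue of $\eta S$, the corresponding eigenvalue of this term is

$$(1-x)^2(qh+\nu x)=qh+x\big[\nu(1-x)^2-qh(2-x)\big].$$

The bracket is nonnegative, because $qh(2-x)\le\frac23q\nu\le(1-2\eta)^2\nu$. Thus the second term is $\succeq qhI$, and $\lambda_i(G_{t+1})\ge qh$. ∎

### B.5 Proof of Lemma 2

We show by induction on $t\le T$ that, in every slice,

$$\|U_t\|\le\min\{\sqrt2,\,g^t\beta\},\qquad G_t\succeq-(1+\eta\theta)^t\beta^2I, \tag{8}$$

and we derive the other claims along the way. Clearly (8) holds at $t=0$. Suppose that it holds at time $t$.

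If $d=r$, then $\sigma_{r+1}(U_t)=0$. Otherwise, consider the kernel of $V^{\mathsf H}U_t$. It has codimension at most $r$, and its vectors satisfy $w^{\mathsf H}G_tw=-\|U_tw\|^2$. The Courant–Fischer theorem gives

$$\sigma_{r+1}(U_t)^2\le e^{\eta\theta T}\beta^2=\beta^{7/4}.$$

Let $\mathcal P'=\sum_{i\le r}(\mathcal P_t)_{[i]}$. Each of the remaining $d-r$ t-SVD terms of $\mathcal P_t$ has Frobenius norm at most $\beta^{7/4}$. Hence

$$e_t\le\|\mathcal X_\star\|_F+\|\mathcal P'\|_F+\omega\le4\sqrt r .$$

Apply Lemma 5 to $\mathcal X_\star-\mathcal P'$ and to each remaining term:

$$\|\mathfrak R(\mathcal D_t)\|\le\delta\sqrt k\,\big(\|\mathcal X_\star-\mathcal P'\|_F+\omega\big)\le\delta\sqrt k\,(e_t+2\omega).$$

This proves (6). Lemma 1(b), with $i=R$ and $\mu=\theta$, now gives (8) at time $t+1$. ∎

### B.6 Proof of Lemma 3

Let $t_0=\lceil3\ln\rho/(\eta\gamma)\rceil$, $b_+=(1+\eta\gamma)^{t_0}$ and $b_-=(1+\eta\theta)^{t_0}$. Since $\rho\ge5$ and $\ln(1/\beta)\ge8\ln\rho$,

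$$t_0\le\frac\tau2,\qquad g^{t_0}\le\rho^{4\kappa^2},\qquad \frac{b_+}{b_-}\ge e^{0.9\eta\gamma t_0}\ge\rho^{2.7}\ge3\rho^2 .$$

**The linearized iteration.** Let $B$ be the slice of $\mathcal X_\star+\mathfrak R(\mathcal X_\star)+\mathcal E$, and let $M=I+\eta B$. Lemma 5 gives $\|B-X_\star\|\le2c\gamma$. Put $K=(M^{t_0})^{\mathsf H}JM^{t_0}$. Iterating Lemma 1(a) with $\mu=\gamma$, and again with $\mu=\theta$, gives

$$K\succeq b_+J,\qquad K\succeq b_-J .$$

Hence $\lambda_r(K)\ge b_+$ and $\lambda_n(K)\ge-b_-$. If $L$ consists of $r$ leading orthonormal eigenvectors of $K$, then $K\succeq b_+LL^{\mathsf H}-b_-I$.

The matrix $L$ does not depend on $\mathcal U_0$, and it can be chosen real in the real slices. By Lemma 6, with the required probability, $\|\mathcal U_0\|\le\beta$ and $\sigma_r(L^{\mathsf H}U_0)\ge\beta/\rho$. On this event $\widetilde U=M^{t_0}U_0$ satisfies

$$\lambda_r(\widetilde U^{\mathsf H}J\widetilde U)=\lambda_r(U_0^{\mathsf H}KU_0)\ge\big(b_+/\rho^2-b_-\big)\beta^2\ge2\beta^2 .$$

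**Comparison with FGD.** By (1), $U_{t+1}=MU_t-\eta Y_tU_t$, where $Y_t$ is the slice of $\mathcal P_t+\mathfrak R(\mathcal P_t)$. Lemma 5, applied to the $d$ t-SVD terms of $\mathcal P_t$, gives $\|Y_t\|\le2d\|\mathcal U_t\|^2$. By Lemma 2 and $g^2-1\ge2\eta$,

$$\|U_{t_0}-\widetilde U\|\le2\eta d\beta^3\sum_{t<t_0}g^{t_0-1-t}g^{3t}\le d\beta^3g^{3t_0}.$$

Both $U_{t_0}$ and $\widetilde U$ have norm at most $g^{t_0}\beta$. Assumption 5 therefore yields

$$\|G_{t_0}-\widetilde U^{\mathsf H}J\widetilde U\|\le2d\beta^4\rho^{16\kappa^2}\le\beta^2 .$$

By Weyl's inequality, $\lambda_r(G_{t_0})\ge\beta^2$.

**Growth.** Inequality (4), with $i=r$ and $\mu=\gamma$, now gives

$$\lambda_r(G_t)\ge\min\{(1+\eta\gamma)^{t-t_0}\beta^2,\ \gamma/4\}\qquad\text{for }t_0\le t\le T .$$

If $t\ge t_1$, then $t-t_0\ge2.5\tau$, so the first entry of the minimum is at least $1$. ∎

### B.7 Proof of Lemma 4

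Drop the index $t$.

**Gradient dominance.** Let $Q$ consist of $r$ leading left singular vectors of $U$, and let $\Pi=QQ^{\mathsf H}$. By Lemma 2 and $\beta\le5^{-8\kappa^2}$,

$$\|G-(\Pi U)^{\mathsf H}J(\Pi U)\|\le2\sqrt2\,\beta^{7/8}<\gamma/4\le\lambda_r(G).$$

So $(Q^{\mathsf H}U)^{\mathsf H}(Q^{\mathsf H}JQ)(Q^{\mathsf H}U)$ has $r$ positive eigenvalues. This forces the $r\times r$ matrix

$$Q^{\mathsf H}JQ=2(V^{\mathsf H}Q)^{\mathsf H}(V^{\mathsf H}Q)-I$$

to be positive definite. Thus $\|(V^{\mathsf H}Q)^{-1}\|\le\sqrt2$.

From $X_\star=X_\star VV^{\mathsf H}$ we get $X_\star=X_\star Q(V^{\mathsf H}Q)^{-1}V^{\mathsf H}$. Also $(I-\Pi)PQ=0$. Therefore

$$D=\Pi D+(I-\Pi)DQ(V^{\mathsf H}Q)^{-1}V^{\mathsf H}-(I-\Pi)P .$$

Since $D$ is Hermitian, it follows that $\|D\|_F\le(1+\sqrt2)\|DQ\|_F+\omega$.

Next, $U^{\mathsf H}U\succeq G$ gives $\sigma_r(U)^2\ge\gamma/4$. Hence $P\succeq\frac\gamma4\Pi$ and $\|DU\|_F^2\ge\frac\gamma4\|DQ\|_F^2$. We obtain $\|D\|_F\le5\gamma^{-1/2}\|DU\|_F+\omega$, and so

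$$2\|DU\|_F^2\ge\frac\gamma{25}\big(\|D\|_F^2-2\omega^2\big). \tag{9}$$

**Descent.** Let $F=(D+N)U$, so that $U_{t+1}=U+\eta F$. Then

$$D_{t+1}=D-\eta Z,\qquad Z=FU^{\mathsf H}+UF^{\mathsf H}+\eta FF^{\mathsf H}.$$

We have $\|D\|\le2$ and $\|F\|\le3$, and hence $\|Z\|_F\le3\|F\|_F$. Expanding the square gives

$$\begin{aligned}\|D_{t+1}\|_F^2&\le\|D\|_F^2-4\eta\operatorname{Re}\langle DU,F\rangle+13\eta^2\|F\|_F^2\\ &\le\|D\|_F^2-2\eta\|DU\|_F^2+2\eta\|NU\|_F^2 .\end{aligned}$$

The second line uses $13\eta\le2$ and the identity $2\operatorname{Re}\langle DU,F\rangle=\|DU\|_F^2+\|F\|_F^2-\|NU\|_F^2$.

Finally, $\|U\|_F^2\le2r+\omega\le3r$, so (6) gives

$$2\|NU\|_F^2\le18\big(r\|\mathcal E\|^2+c^2\gamma^2e_t^2+4c^2\gamma^2\omega^2\big).$$

Insert this bound and (9), and average over the $k$ slices. The lemma follows, since $\frac1{25}-18c^2\ge\frac1{30}$ and $\frac2{25}+72c^2\le\frac1{10}$. ∎

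## C Technical lemmas

**Lemma 5.** *If $\mathcal Y$ has tubal-rank at most $2r$, then $\|\mathfrak R(\mathcal Y)\|\le\delta\sqrt k\,\|\mathcal Y\|_F$.*

*Proof.* Assume $\|\mathcal Y\|_F=1$ and $\mathcal W=\mathfrak R(\mathcal Y)\ne0$. Let $\mathcal Z=\mathcal W_{[1]}/\|\mathcal W_{[1]}\|_F$. Both $\mathcal Y\pm\mathcal Z$ have tubal-rank at most $2r+1$, and $\mathfrak R$ is self-adjoint. Polarization and the t-RIP give

$$\|\mathcal W_{[1]}\|_F=\langle\mathfrak R(\mathcal Y),\mathcal Z\rangle\le\frac\delta4\big(\|\mathcal Y+\mathcal Z\|_F^2+\|\mathcal Y-\mathcal Z\|_F^2\big)=\delta .$$

It remains to recall that $\|\mathcal W\|\le\sqrt k\,\|\mathcal W_{[1]}\|_F$. ∎

The lower bound in the next lemma is of the type proved by Rudelson & Vershynin (2009). Because we need it over both $\mathbb R$ and $\mathbb C$, we include a proof, which uses the random test direction of Sankar et al. (2006).

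**Lemma 6.** *Let $\|\mathcal X\|=1$. For each slice, fix $L\in\mathbb C^{n\times r}$ with orthonormal columns, real in the real slices. With probability at least $1-ke^{-R/2}-k(100\epsilon)^{R-r+1}$, every slice satisfies $\|U_0\|\le\beta$ and $\sigma_r(L^{\mathsf H}U_0)\ge\beta/\rho$.*

*Proof.* We have $U_0=\alpha\sqrt{k/R}\;\Omega$, where $\Omega$ is a standard Gaussian $n\times R$ matrix over $\mathbb F$. Here $\mathbb F=\mathbb R$ in the real slices. In the others, $\mathbb F=\mathbb C$ and $\Omega=(\Omega_1+\mathrm i\Omega_2)/\sqrt2$, with $\Omega_1,\Omega_2$ independent real standard Gaussian matrices.

**Upper bound.** Because of the conjugate pairing, $k$ real Gaussian matrices occur in total. Each has norm greater than $\sqrt n+\sqrt R+u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $u=\sqrt R$. Outside an event of probability at most $ke^{-R/2}$,

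$$\|\mathcal U_0\|\le\alpha\sqrt{2k}\,\big(\sqrt{n/R}+2\big)\le\beta .$$

**Lower bound.** Let $p=R-r+1$. The matrix $W=\Omega^{\mathsf H}L\in\mathbb F^{R\times r}$ is standard Gaussian. Since $\beta/\rho=\alpha\sqrt k\,\epsilon p/R$, a union bound over the slices reduces the claim to

$$\mathbb P\big(\sigma_r(W)\le\epsilon p/\sqrt R\big)\le(100\epsilon)^p. \tag{10}$$

For a unit vector $v\in\mathbb F^r$, put $\xi(v)=1/\big(v^{\mathsf H}(W^{\mathsf H}W)^{-1}v\big)$. For the first coordinate vector, this is the squared distance from the first column of $W$ to the span of the others. By rotation invariance, $\xi(v)$ has the law of $\|w\|^2$ for every fixed $v$, where $w$ is standard Gaussian in $\mathbb F^p$. Over either field, $\mathbb E\,e^{-x|w_1|^2}\le(2x)^{-1/2}$ for $x>0$. Markov's inequality with $x=1/(4\epsilon^2)$ gives

$$\mathbb P\big(\xi(v)\le2\epsilon^2p\big)\le(\sqrt{2e}\,\epsilon)^p .$$

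Now take $v=z/\|z\|$, with $z$ standard Gaussian in $\mathbb F^r$ and independent of $W$. Condition on $W$, and write $z$ in an orthonormal eigenbasis of $W^{\mathsf H}W$ with the smallest eigenvalue first. Then

$$\xi(v)\le\sigma_r(W)^2\,\|z\|^2/|z_1|^2 .$$

The event $|z_1|^2\ge p$ has probability at least $e^{-3p}$. Over $\mathbb C$ its probability is $e^{-p}$, and over $\mathbb R$ one integrates the density over $\sqrt p\le|z_1|\le\sqrt p+1$. Independently, $\sum_{i\ge2}|z_i|^2\le2(r-1)$ with probability at least $1/2$. When both events occur, $\|z\|^2/|z_1|^2\le2R/p$. Consequently,

$$\tfrac12e^{-3p}\;\mathbb P\big(\sigma_r(W)\le\epsilon p/\sqrt R\big)\le\mathbb P\big(\xi(v)\le2\epsilon^2p\big)\le(\sqrt{2e}\,\epsilon)^p .$$

Since $2e^3\sqrt{2e}<100$, this proves (10). ∎
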